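# Bin Packing with Fragmentable Items: a (29/26 + ε)-Approximation for Balanced Instances with Identical Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of packing items into a given set of bins when items may be cut and the number of fragments is to be minimized. An instance is *balanced* if the total size of the items equals the total capacity. For balanced instances with identical bins, we lower the approximation ratio from 6/5 to 29/26 + ε ≈ 1.1154 + ε. For balanced instances with arbitrary capacities, we lower it from 6/5 + ε to 15/13 + ε ≈ 1.1539 + ε. Without the balance assumption, we obtain 15/13 + ε for identical bins and 17/13 + ε for arbitrary capacities. All algorithms are deterministic and run in polynomial time for every fixed ε > 0.

## 1 Introduction

In several variants of bin packing, an item may be divided among bins at some cost [13, 14]. LeCun, Mautor, Quessette and Weisser [12] introduced the variant Min-FIBP, where the bins are given and the cost is the number of fragments. Identical bins model the assignment of traffic to wavelengths in an optical network. Bins of different capacities model the settlement of debts with few payments.

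The main result of [12] is a 6/5-approximation for identical bins. It looks for many disjoint *blocks*, that is, sets of items that fill some bins exactly, using a set packing algorithm of ratio about k/2 for sets of size at most k [11]. The proof concerns balanced instances. Spare capacity is filled with unit items, which preserves optimal solutions but does not in general preserve approximation ratios. Balanced instances with arbitrary capacities form the pure fixed charge transportation problem with uniform costs, for which Chen, Li and Liang [3] give a (6/5 + ε)-approximation. We know of no better published ratio for either problem.

Better algorithms are now known for set packing itself. Exchanges of logarithmic size [16] give the ratio (k + 1)/3 + ε [4, 7]. Substituting this ratio into the computation of [12], with k = 5, yields 7/6 + ε. The recent ratios (1/4 + o(1))k [8, 10] concern large k. These guarantees are expressed in terms of the largest set size, whereas Min-FIBP calls for a guarantee that depends on the size of each optimal block. We prove two such guarantees and deduce the following ratios, for every fixed ε > 0.

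| | Identical bins | Arbitrary capacities |
|---|---|---|
| Balanced instances | **29/26 + ε** (Theorem 3) | 15/13 + ε (Theorem 1) |
| All feasible instances | 15/13 + ε (Theorem 2) | 17/13 + ε (Theorem 2) |

Our algorithm is a local search that gives each block a small integer weight depending on its size. It builds on several earlier ideas. Searching with an auxiliary objective goes back, for set packing, to Berman [2], and Neuwohner [15] used logarithmic exchanges in the presence of weights. We find long exchanges by color coding [1], as in [4, 7, 16], and our Property 7 is a variant of a lemma of Cygan [4]. Properties 5 and 6 adapt the tree recursion that Wang, Yu and Yu [17] developed for weighted 3-set packing.

The new structural step is Property 8. The recursion assigns an integer level to each set of the current solution, and we show that long exchanges force a sparse structure *within every positive level*. Explicit charging rules then turn this structure into size-dependent guarantees.

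Section 2 presents the problem and its relation to blocks. Section 3 describes and analyzes the algorithms, ending with the ratio 29/26 + ε. Section 4 lists some open questions.

## 2 Bin Packing with Fragmentable Items

### 2.1 Presentation of the problem

The input lists $N$ items of positive integer sizes $s_i$ and $M$ bins of positive integer capacities $c_j$, with $\sum_i s_i\le\sum_j c_j$. When the bins are identical, their capacity is denoted by $C$. A solution distributes each item among the bins without exceeding any capacity. A *fragment* is the nonzero part of an item placed in one bin. We write OPT for the minimum number of fragments. Clearly $\mathrm{OPT}\ge N$.

The *graph of a solution* has the items and bins as vertices, and one edge for each fragment.

### 2.2 Some properties

The facts of this subsection are essentially those of [12, 3]. We prove them for completeness.

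**Property 1.** *If $a\ge1$ items have total size at most the total capacity of $b$ bins, they can be packed into these bins with at most $a+b-1$ fragments. A solution whose graph has $B$ components has at least $N+M-B$ fragments.*

*Proof.* Filling the bins one after another makes at most $b-1$ cuts. The second statement is the usual lower bound on the number of edges of a graph. □

**Definition 1.** We associate a ground set $V$ with a balanced instance in one of two ways.

- For identical bins, $V$ is the set of items, and item $i$ has value $s_i$ in $\mathbb Z/C\mathbb Z$.
- For arbitrary capacities, $V$ is the set of items and bins, with values $s_i$ and $-c_j$ in $\mathbb Z$.

A *block* is a nonempty subset of $V$ whose values sum to zero. Its *size* is its cardinality. We denote by $B^*$ the largest number of parts in a partition of $V$ into blocks.

**Property 2.** *In a balanced instance, $b$ disjoint blocks yield a solution with at most $N+M-b$ fragments. Moreover, $\mathrm{OPT}=N+M-B^*$.*

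*Proof.* The elements outside the given blocks, if there are any, form another block. Pack each block separately by Property 1. In the case of identical bins, a block of total item size $lC$ receives $l$ bins. Conversely, every bin is full in any solution, so the components of an optimal solution give a partition into blocks. □

**Property 3.** *Let $D$ be a block of size 1, or a block of size 2 containing no block of size 1. Some partition into $B^*$ blocks has $D$ as a part.*

*Proof.* Take a partition into $B^*$ blocks. If a part contains $D$, it equals $D$, since otherwise it could be split. If $D$ meets two parts $D_1,D_2$, replace them by $D$ and $(D_1\cup D_2)\setminus D$. The latter has sum zero, and it is nonempty because $D$ contains no block of size 1. □

We may therefore set aside all blocks of size 1, and then blocks of size 2 one at a time, until every remaining block has size at least 3. Each removal decreases $B^*$ by exactly one. We call the result the *reduced ground set*.

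## 3 Approximation algorithms

### 3.1 A local search with long exchanges

Let $\mathcal F$ be a family of subsets of an $n$-element set, where $n\ge3$. In Sections 3.1–3.3, each member $S$ has size between 3 and 7 and an integer weight $w(S)$ between 1 and 13. A *packing* is a family of pairwise disjoint members of $\mathcal F$.

Given a current packing $A$ and another packing $X$, let $\Gamma(X)$ be the family of members of $A$ that meet a member of $X$. Replacing $A$ by $(A\setminus\Gamma(X))\cup X$ changes its weight by
$$\operatorname{gain}(X)=w(X)-w(\Gamma(X)).$$

**Definition 2.** An *$L$-chain* is a packing $X$ partitioned into a sequence $Z_1,\dots,Z_q$, where $q\le L\log_2 n$ and $0\le|Z_i|\le L$. With $Z_0=\emptyset$, its *value* is
$$\sum_{i=1}^q\Big(w(Z_i)-w\big(\Gamma(Z_i)\setminus\Gamma(Z_{i-1})\big)\Big).$$
The packing $A$ is *$L$-stable* if no $L$-chain has positive value.

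Each member of $\Gamma(X)$ is subtracted at least once, so the value is at most $\operatorname{gain}(X)$. The two are equal if $\Gamma(Z_i)\cap\Gamma(Z_j)=\emptyset$ whenever $|i-j|\ge2$. In particular, if $A$ is $L$-stable, no packing of at most $L$ sets has positive gain.

**Property 4.** *For fixed $L$, an $L$-stable packing can be computed in deterministic polynomial time.*

*Proof.* A chain covers at most $\kappa=\min\{n,\lceil7L^2\log_2n\rceil\}$ elements. By [1], one can construct, in time polynomial in $n$ and $2^\kappa$, a family of $\kappa$-colorings of the ground set such that every set of at most $\kappa$ elements is colored injectively by one of them.

For each coloring, dynamic programming finds a chain of maximum value among those whose elements all have different colors. A state consists of the index $i$, the family $Z_i$ and the set of colors used so far. There are polynomially many states. The colors ensure disjointness, and each term of the value depends only on two consecutive families.

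Start from $A=\emptyset$ and apply a chain of positive value as long as one exists. Each exchange increases the integer $w(A)\le13n$. □

### 3.2 Levels of a stable packing

Fix $0<\eta\le1$ and put $H=\lceil13/\eta\rceil$. Let $A$ be $L$-stable, where $L$ is sufficiently large in terms of $\eta$ alone. Let $O$ be any packing.

The *conflict graph* $G$ is the bipartite graph with sides $A$ and $O$ in which intersecting sets are adjacent. A set belonging to both packings has a copy on each side. This graph has at most $n$ vertices, at most $n$ edges and maximum degree at most 7. We write $\Gamma(v)$ for the neighborhood of a vertex $v$. By stability, every $o\in O$ has a neighbor.

**Definition 3.** An *unfolding* is a finite graph whose nodes are labeled by vertices of $G$, such that:

- adjacent nodes have adjacent labels;
- the neighbors of any node have distinct labels;
- a node labeled $o\in O$ has a neighbor with each label in $\Gamma(o)$.

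Its *gain* is the total weight of its nodes labeled in $O$ minus the total weight of its nodes labeled in $A$.

**Property 5.** *If an unfolding has positive gain, then some family $X\subseteq O$ of its labels has positive gain.*

*Proof.* Let $m(v)$ count the nodes labeled $v$. The definition gives $m(S)\ge m(o)$ for every edge $oS$ of $G$ with $o\in O$. Put $X_i=\{o\in O:m(o)\ge i\}$. Every $S\in\Gamma(X_i)$ has $m(S)\ge i$. Hence $\sum_{i\ge1}\operatorname{gain}(X_i)$ is at least the gain of the unfolding. □

For each edge $oS$ of $G$, define integers by $x^0_{oS}=0$ and
$$x^{h+1}_{oS}=\max\Big\{0,\ w(o)-\sum_{R\in\Gamma(o)\setminus\{S\}}\big(t^h_R+x^h_{oR}\big)\Big\},\qquad t^h_R=w(R)-\sum_{o'\in\Gamma(R)}x^h_{o'R}.\tag{1}$$
Since $t^h_R+x^h_{oR}=w(R)-\sum_{o'\ne o}x^h_{o'R}$, induction shows that $x^h_{oS}$ is nondecreasing in $h$.

For $S\in A$ and $J\subseteq\Gamma(S)$, we define a rooted tree $T^h(S,J)$. The tree $T^0(S,J)$ is a single node labeled $S$. The root of $T^{h+1}(S,J)$ is labeled $S$ and has one child labeled $o$ for each $o\in\Gamma(S)\setminus J$ with $x^{h+1}_{oS}>0$. Below this child we attach $T^h(R,\{o\})$ for every $R\in\Gamma(o)\setminus\{S\}$. By induction, $T^h(S,J)$ is an unfolding of depth at most $2h$, and
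$$\operatorname{gain}\big(T^h(S,J)\big)=-t^h_S-\sum_{o\in J}x^h_{oS}.\tag{2}$$

For $h\le H$, this tree has at most $8^{2H}$ nodes, and we take $L\ge8^{2H}$. Stability and Property 5, applied with $J=\emptyset$, give $t^h_S\ge0$. The sum of all the $x^h_{oS}$ is thus at most $w(A)\le13n$. Consequently, for some $h<H$, at most $13n/H\le\eta n$ of these integers change between $h$ and $h+1$.

We fix such an $h$ and drop the superscript. We call $t_S$ the *level* of $S$ and $x_{oS}$ the *transfer* from $S$ to $o$. They are nonnegative integers satisfying
$$\sum_{o\in\Gamma(S)}x_{oS}=w(S)-t_S.\tag{3}$$
A set $o\in O$ is *regular* if none of its transfers changes between $h$ and $h+1$. At most $\eta n$ sets are not regular.

For $o\in O$, list the levels of its neighbors as $t_1\ge\dots\ge t_d$. Its *top level* is $\tau(o)=t_1$, and $j(o)$ is the number of its neighbors at that level. Its *excess* is
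$$e(o)=w(o)-(t_2+\dots+t_d).$$

**Property 6.** *A regular set $o$ receives positive transfers only from neighbors at level $\tau(o)$. Its transfers sum to $\max\{0,e(o)\}$.*

*Proof.* Put $y=\sum_Sx_{oS}$ and $u=w(o)-y-\sum_{S\in\Gamma(o)}t_S$, so that $e(o)=u+\tau(o)+y$. By regularity, (1) reads
$$x_{oS}=\max\{0,\ u+t_S+x_{oS}\}.$$
Thus $u+t_S\le0$ for every neighbor $S$, with equality when $x_{oS}>0$. If $y>0$, every neighbor with a positive transfer therefore has level $-u=\tau(o)$, and $e(o)=y$. If $y=0$, then $e(o)=u+\tau(o)\le0$. □

### 3.3 Each positive level is sparse

We first show that a dense graph contains two cycles in a subgraph that can be traversed with bounded memory.

**Property 7.** *For every $\eta\in(0,1]$ and $\Delta\ge1$ there is an integer $\beta$ with the following property. Consider a graph with at most $n$ edges and more than $1+\eta$ times as many edges as vertices. Suppose that a symmetric relation "near" is given on its edges, each edge being near at most $\Delta$ edges. Then there is a subgraph $Y$, without isolated vertices and with one more edge than vertices, whose edges can be assigned integer stages between 1 and $1+\beta\log_2n$ so that:*

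- *each stage contains at most six edges;*
- *the stages of two near edges differ by at most $\beta$.*

*Proof.* Pass to a minimal induced subgraph satisfying the density assumption. By minimality, every nonempty vertex set $U$ is incident with more than $(1+\eta)|U|$ edges. Choose $\beta$ with $(1+\eta/2)^\beta\ge2\Delta/\eta\ge2$.

Let $E_i=\emptyset$ for $i\le0$, and let $E_1$ consist of one edge. For $i\ge1$, let $U_i$ be the set of endpoints of $E_i$. As long as $|E_i|\le|U_i|$, obtain $E_{i+1}$ by adding to $E_i$ all edges that are incident with $U_i$ and near no edge of $E_{i-\beta}$. By induction on $i$,
$$|E_{i+1}|\ge(1+\eta)|U_i|-\Delta|E_{i-\beta}|\ge(1+\eta/2)|E_i|.$$
The process therefore stops at some $m\le1+\beta\log_2n$, with $|E_m|>|U_m|$. The stage of an edge of $E_m$ is the first $i$ for which it belongs to $E_i$. By construction, near edges have stages differing by at most $\beta$.

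Choose an endpoint of the first edge as a root, and let $U_0$ consist of this root. Each vertex of $U_i\setminus U_{i-1}$ is joined to $U_{i-1}$ by an edge of stage $i$. Choosing one such edge per vertex gives a spanning tree of $U_m$ in which a path to the root has at most one edge of each stage. At least two edges of $E_m$ lie outside this tree. Let $Y$ consist of two of them and the four paths from their endpoints to the root. □

For $\tau\ge1$, let $A_\tau$ be the family of members of $A$ at level $\tau$. Let $O_\tau$ be the family of regular sets $o$ with $\tau(o)=\tau$ and $e(o)\ge0$.

**Property 8.** *If $L$ is sufficiently large in terms of $\eta$, then for every $\tau\ge1$,*
$$\sum_{o\in O_\tau}\big(j(o)-1\big)\le|A_\tau|+\eta\big(|A_\tau|+|O_\tau|\big).$$

*Proof.* The subgraph of $G$ induced by $A_\tau\cup O_\tau$ has $\sum_{o\in O_\tau}j(o)$ edges. If the inequality fails, this subgraph satisfies the density assumption of Property 7. Call two of its edges near if they have endpoints at distance at most $4H+2$ in $G$. The resulting $\Delta$ and $\beta$ depend only on $\eta$. Let $Y$ be the subgraph given by Property 7.

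We extend a copy of $Y$ to an unfolding. Identify each vertex $S\in A$ of $Y$ with the root of a new copy of $T^h(S,J_S)$, where $J_S$ is its neighborhood in $Y$. For each vertex $o\in O$ of $Y$ and each edge $oR$ of $G$ outside $Y$, join $o$ to the root of a new copy of $T^h(R,\{o\})$.

By (2), the tree at $S$ contributes $-\tau-\sum_{o\in J_S}x_{oS}$ to the gain. For $o\in O_\tau$, Property 6 gives
$$w(o)=\sum_{R\in\Gamma(o)}(t_R+x_{oR})-\tau.$$
Hence $o$, together with the trees joined to it, contributes $\sum_{S:\,oS\in E(Y)}(\tau+x_{oS})-\tau$. The transfers cancel in the total, and the gain of the unfolding is
$$\tau\big(|E(Y)|-|V(Y)|\big)=\tau>0.$$

By Property 5, some family $X\subseteq O$ of its labels has positive gain. Assign each $o\in X$ to an edge of $Y$ having an endpoint within distance $2H$ of $o$. This is possible because $2h+1\le2H$. Let $Z_i$ contain the sets assigned to edges whose stage lies in $((i-1)\beta,i\beta]$.

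There are at most $2+\log_2n$ such families, each with at most $12\beta\,8^{2H}$ members. Two members of $X$ with a common neighbor are assigned to near edges, so they lie in the same family or in consecutive ones. For large $L$, the $Z_i$ thus form an $L$-chain of value $\operatorname{gain}(X)>0$. This contradicts stability. □

### 3.4 From levels to the number of sets

We will use the following algorithm with two choices of parameters. Its input is a family of sets of sizes $3,\dots,K$, where $K\in\{7,8\}$. A set of size $k<K$ has a prescribed weight $w_k$.

1. Compute an $L$-stable packing $A$ among the sets of size less than $K$.
2. Add sets of size $K$ disjoint from the current packing until none can be added.

Call the output $A^+$, and compare it with any packing $O$ of the input family. We apply Sections 3.2 and 3.3 to $A$ and the members of $O$ of size less than $K$.

Each member of $A^+$ has a *budget* $\Lambda$, and each member of $O$ of size $k$ has a *demand* $f_k\le\Lambda$. Payments are described by three nonnegative functions $p,\mu,\nu$ of the level. In both applications, $\Lambda\ge2$, the function $p$ is nondecreasing, $p(0)=f_K\le\Lambda/K$, $\nu(0)=0$ and $\nu\le2$.

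- A set $S\in A$ pays $p(t_S)$ to every member of $O$ that it meets. It also pays $\mu(t_S)x_{oS}$ for each transfer, and puts $\nu(t_S)$ into a common fund.
- A regular set $o$ with $e(o)\ge0$ draws $(j(o)-1)\nu(\tau(o))$ from the fund.
- A set added in step 2 pays $p(0)$ to every member of $O$ that it meets.

By (3), a member of $A$ of size $k$ and level $t$ spends at most
$$k\,p(t)+\mu(t)(w_k-t)+\nu(t).\tag{4}$$

Consider a regular set $o$ of size $k$, with neighbor levels $\tau=t_1\ge\dots\ge t_d$. Here $1\le d\le k$. If $e(o)<0$, then
$$t_2+\dots+t_d\ge w_k+1,\quad\text{and } o \text{ receives } \sum_{i=1}^dp(t_i).\tag{5}$$
If $e(o)\ge0$, then $t_2+\dots+t_d\le w_k$, and by Property 6 it receives
$$p(\tau)+\mu(\tau)w_k+\sum_{i=2}^d\delta_\tau(t_i),\qquad\text{where }\ \delta_\tau(t)=p(t)-\mu(\tau)t+\nu(\tau)\mathbf 1_{t=\tau}.\tag{6}$$
We call $p(\tau)+\mu(\tau)w_k$ the *base income* and the terms $\delta_\tau(t_i)$ the *corrections*.

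**Property 9.** *Suppose that, possibly after further payments from members of $A$ to members of $O$, each member of $A$ spends at most $\Lambda$ and each regular set receives at least its demand. Then*
$$|A^+|\ge\frac1\Lambda\sum_{o\in O}f_{|o|}-2\eta n.$$

*Proof.* Sets added in step 2 spend at most $Kp(0)\le\Lambda$. Every member of $O$ of size $K$ meets a member of $A^+$, so it receives at least $p(0)=f_K$. By Property 8, the fund is overdrawn by at most $2\eta n\le\Lambda\eta n$. The sets of size less than $K$ that are not regular have total demand at most $\Lambda\eta n$. Summing all payments gives the result. □

### 3.5 A (15/13 + ε)-approximation for balanced instances

**Property 10.** *For every fixed $\varepsilon>0$, given a family of sets of sizes $3,\dots,7$ on $n$ elements, one can compute in polynomial time a packing $A^+$ such that every packing $O$ satisfies*
$$|A^+|\ge\sum_{o\in O}\Big(1-\frac{2(|o|-1)}{13}\Big)-\varepsilon n.$$

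*Proof.* Take $K=7$, $\Lambda=13$,
$$(w_3,\dots,w_6)=(5,3,2,1),\qquad(f_3,\dots,f_7)=(9,7,5,3,1),$$
and the following payments. The last row is the maximum of (4) over all $k$ with $w_k\ge t$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $p$ | 1 | 2 | 5/2 | 3 | 4 | 4 |
| $\mu$ | 2 | 5/3 | 3/2 | 3/2 | 1 | 1 |
| $\nu$ | 0 | 0 | 1/2 | 1 | 0 | 1 |
| spending | 13 | 38/3 | 13 | 13 | 13 | 13 |

The budgets are respected. Let $o$ be a regular set of size $k$.

*Nonnegative excess.* For $k=3,4,5,6$, formula (6) gives:

| $\tau$ | base incomes | $\delta_\tau(0),\dots,\delta_\tau(\tau)$ |
|---|---|---|
| 0 | 11, 7, 5, 3 | 1 |
| 1 | 31/3, 7, 16/3, 11/3 | 1, 1/3 |
| 2 | 10, 7, 11/2, 4 | 1, 1/2, 0 |
| 3 | 21/2, 15/2, 6, 9/2 | 1, 1/2, −1/2, −1/2 |
| 4 | 9, 7, 6, 5 | 1, 1, 1/2, 0, 0 |
| 5 | 9, 7, 6, 5 | 1, 1, 1/2, 0, 0, 0 |

Every base income covers the demand. Negative corrections occur only when $\tau=3$, and come from levels at least 2. There are at most $\lfloor w_k/2\rfloor$ of them, leaving incomes of at least $19/2,\,7,\,11/2,\,9/2$.

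*Negative excess.* We use (5), which forces $d\ge2$. If $d=2$, then $k\ge4$ and the income is at least $2p(w_k+1)=8,6,5$ for $k=4,5,6$. Suppose that $d\ge3$.

- If $k=3$, either $t_2\ge4$ or $t_2=t_3=3$. The income is at least $4+4+1$ or $3+3+3$.
- If $k=4$, either $t_2\ge3$, or $t_2=2$ and $t_3\ge1$. The income is at least $3+3+1$ or $5/2+5/2+2$.
- If $k\ge5$, then $t_2\ge1$ and the income is at least $2+2+1$.

Property 9, with $\eta\le\varepsilon/2$, completes the proof. □

**Theorem 1.** *For every fixed $\varepsilon>0$, Min-FIBP on balanced instances with arbitrary capacities has a deterministic polynomial-time $(15/13+\varepsilon)$-approximation.*

*Proof.* Apply Property 10, with accuracy $\varepsilon/2$, to the blocks of size at most 7 in the reduced ground set. Let this set have $n$ elements and an optimal partition into $B$ blocks. A block $D$ of size at least 8 has $1-2(|D|-1)/13<0$. We therefore find at least
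$$B-\tfrac2{13}(n-B)-\tfrac\varepsilon2n$$
disjoint blocks. Add the blocks set aside during the reduction. By Property 2, the resulting solution has at most $\mathrm{OPT}+\frac2{13}(n-B)+\frac\varepsilon2n$ fragments.

Finally, $n-B\le N+M-B^*=\mathrm{OPT}$. Also $n\le N+M\le2\,\mathrm{OPT}$, because every item and every bin has a fragment. □

### 3.6 Instances with spare capacity

We represent the unused space of a component by one additional element. The values of these elements are found by linear grouping [5].

**Theorem 2.** *For every fixed $\varepsilon>0$, Min-FIBP without the balance assumption has a deterministic polynomial-time approximation of ratio $15/13+\varepsilon$ for identical bins, and $17/13+\varepsilon$ for arbitrary capacities.*

*Proof.* If an optimal solution uses $M'$ bins, it can use the $M'$ largest ones. By trying every $M'$, we may assume that some optimal solution uses all bins. Put $W=\sum_jc_j-\sum_is_i$.

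We define a ground set $V$, its *groups* $D$, and their *waste* $\omega(D)$.

- For identical bins, $V$ is the set of items. Every nonempty subset is a group. Its waste is the least nonnegative integer congruent to $-\sum_{i\in D}s_i$ modulo $C$.
- For arbitrary capacities, $V$ is the set of items and bins. A group is a subset containing an item whose total capacity is at least its total item size. Its waste is the difference.

Given $b$ disjoint groups of total waste at most $W$, pack each separately. With identical bins, $D$ uses $\lceil\sum_{i\in D}s_i/C\rceil$ bins. The remaining items fit in the remaining bins, so Property 1 gives a solution with at most $N+M-b$ fragments. Conversely, the components of the optimal solution partition $V$ into some number $B$ of groups of total waste at most $W$, and $\mathrm{OPT}\ge N+M-B$.

Parts of size 1 occur only with identical bins. In that case, order the items by nondecreasing waste. Suppose that $\{i\}$ is a part and that an earlier item $i'$ lies in a larger part $D$. Exchange the two items. The new waste of $D$ is congruent to the nonnegative number $\omega(D)+\omega(\{i\})-\omega(\{i'\})$, so it is at most that number. Hence the total waste does not increase. We may thus assume that the singleton parts form a prefix of the order. We guess this prefix and set it aside.

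Let $n=|V|$, $\gamma=\min\{1,\varepsilon/8\}$ and $g=\lceil\gamma n\rceil$. If $n<1/\gamma$, enumerate all partitions. Otherwise $g\le2\gamma n$. Let $D_1,\dots,D_r$ be the parts of sizes $2,\dots,6$, in order of nonincreasing waste. For each $i\ge1$ with $ig<r$, put $\theta_i=\omega(D_{ig+1})$. Each of $D_{(i-1)g+1},\dots,D_{ig}$ has waste at least $\theta_i$, so
$$g\sum_i\theta_i\le\sum_{l=1}^r\omega(D_l).$$
There are at most $1/\gamma$ thresholds $\theta_i$, and each is the waste of a group of size at most 6. We can therefore guess them in polynomial time. We reject guesses for which $g\sum_i\theta_i$, plus the waste of the singletons, exceeds $W$.

Create $g$ new elements, called *tokens*, of value $\theta_i$ for each $i$. Form all sets $D\cup\{z\}$, where $D$ is a group of size $2,\dots,6$ avoiding the singletons and $z$ is a token of value at least $\omega(D)$. Every packing of these sets, together with the singletons, has total waste at most $W$.

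For the correct guess there are at most $n$ tokens, and $D_{g+1},\dots,D_r$ can be given distinct tokens. Apply Property 10 with accuracy $\gamma$. A part $D$ with its token contributes $1-2|D|/13$ to the bound, and this expression is negative for $|D|\ge7$. Including the singletons, we thus obtain at least $B-\frac2{13}n-g-2\gamma n$ groups. The best solution over all guesses has at most
$$\mathrm{OPT}+\big(\tfrac2{13}+4\gamma\big)n$$
fragments. For identical bins, $n=N\le\mathrm{OPT}$. For arbitrary capacities, $n=N+M\le2\,\mathrm{OPT}$. □

### 3.7 A (29/26 + ε)-approximation for balanced instances with identical bins

**Property 11.** *For every fixed $\varepsilon>0$, given a family of sets of sizes $3,\dots,8$ on $n$ elements, one can compute in polynomial time a packing $A^+$ such that every packing $O$ satisfies*
$$|A^+|\ge\sum_{o\in O}\Big(1-\frac{3|o|}{26}\Big)-\varepsilon n.$$

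*Proof.* Take $K=8$, $\Lambda=26$,
$$(w_3,\dots,w_7)=(13,9,6,4,2),\qquad(f_3,\dots,f_8)=(17,14,11,8,5,2).$$
The table gives the payments and, in its last five columns, the values of (4).

| $t$ | $p$ | $\mu$ | $\nu$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ | $k=7$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 2 | 3/2 | 0 | 25½ | 21½ | 19 | 18 | 17 |
| 1 | 3 | 4/3 | 0 | 25 | 22⅔ | 21⅔ | 22 | 22⅓ |
| 2 | 3 | 4/3 | 0 | 23⅔ | 21⅓ | 20⅓ | 20⅔ | 21 |
| 3 | 4 | 4/3 | 0 | 25⅓ | 24 | 24 | 25⅓ | |
| 4 | 4 | 4/3 | 4/3 | 25⅓ | 24 | 24 | 25⅓ | |
| 5 | 5 | 1 | 0 | 23 | 24 | 26 | | |
| 6 | 5 | 1 | 1 | 23 | 24 | 26 | | |
| 7 | 6 | 1 | 0 | 24 | 26 | | | |
| 8 | 6 | 1 | 1 | 24 | 26 | | | |
| 9 | 6 | 1 | 2 | 24 | 26 | | | |
| 10 | 8 | 2/3 | 0 | 26 | | | | |
| 11 | 8 | 2/3 | 0 | 25⅓ | | | | |
| 12 | 25/3 | 2/3 | 0 | 25⅔ | | | | |
| 13 | 26/3 | 2/3 | 0 | 26 | | | | |

We add one rule: a set $S$ at level 9 pays a *bonus* of 1 to each $o$ with $x_{oS}=1$. If $|S|=4$, all its transfers are zero. If $|S|=3$, its at most three transfers sum to 4, so at most two of them equal 1. Every set therefore spends at most 26.

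Let $o$ be a regular set of size $k$. We show that it receives at least $f_k$.

*Nonnegative excess and $\tau\le6$.* For $k=3,\dots,7$, formula (6) gives:

| $\tau$ | lower bounds on the base incomes | $\delta_\tau(0),\delta_\tau(1),\dots$, read up to $t=\tau$ |
|---|---|---|
| 0 | 43/2, 31/2, 11, 8, 5 | 2 |
| 1 to 4 | 61/3, 15, 11, 25/3, 17/3 | 2, 5/3, 1/3, 0, 0 |
| 5, 6 | 18, 14, 11, 9, 7 | 2, 2, 1, 1, 0, 0, 0 |

The base income covers the demand and no correction is negative.

*Nonnegative excess and $7\le\tau\le9$.* The base incomes exceed the demands by $2,1,1,2,3$. Corrections are nonnegative at levels up to 5. At higher levels they equal $-1$, except that $\delta_9(8)=-2$. Recall that $t_2+\dots+t_d\le w_k$.

- If $k\ge6$, no correction is negative.
- If $k=5$, at most one correction is negative, and it equals $-1$.
- If $k=3$, there are at most two corrections. If one comes from level 8, the other comes from a level at most 5. Their sum is thus at least $-2$.
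- If $k=4$, at most one correction is negative. Only the case $\tau=9$, $t_2=8$ needs attention. A third neighbor would have level at most 1 and correction 2, which suffices. Without a third neighbor, $e(o)=1$. The neighbor at level 9 then transfers exactly 1, and its bonus covers the missing unit.

*Nonnegative excess and $\tau\ge10$.* Every correction $p(t)-2t/3$ is nonnegative. The base income is at least $8+2w_k/3$, which covers the demand when $k\ge4$. When $k=3$ and $\tau\ge12$, it is at least $25/3+26/3=17$.

There remains the case $k=3$, $\tau\in\{10,11\}$, where the base income is $17-1/3$. Every level $t\le11$ other than 9 has correction at least $2/3$. The demand is therefore met unless all of $t_2,\dots,t_d$ equal 9. Their sum is then 0 or 9, so $e(o)\ge4$. By Property 6, the unique neighbor at level $\tau$ transfers at least 4. This contradicts (3), since its transfers sum to $13-\tau\le3$.

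*Negative excess.* We use (5). If $d=2$, then $k\ge4$ and the income is at least $2p(w_k+1)=16,12,10,8$ for $k=4,\dots,7$.

If $d=k=3$, then $t_2+t_3\ge14$. Either $t_2\ge10$, giving at least $8+8+2$, or $7\le t_2\le9$ and $t_3\ge5$, giving at least $6+6+5=17$.

Finally, let $d\ge3$ and $k\ge4$. If $t_2\ge7$, the income is at least $6+6+2=14$. Suppose that $t_2\le6$. On the levels $0,\dots,6$, the function $p$ is integer-valued and satisfies $p(t)\ge2+t/2$. The income is therefore at least the integer
$$I=2p(t_2)+\sum_{i\ge3}p(t_i)\ \ge\ 2d+\frac{w_k+1+t_2}{2}.$$
If $d=3$, then $t_2\ge(w_k+1)/2$, so $I\ge6+3(w_k+1)/4$. If $d\ge4$, then $t_2\ge1$, so $I\ge9+w_k/2$. Rounding up, both cases give $I\ge14,12,10,9$ for $k=4,5,6,7$.

All demands are met, and Property 9 with $\eta\le\varepsilon/2$ applies. □

**Theorem 3.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that packs any balanced instance with identical bins using at most*
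$$\mathrm{OPT}+\Big(\frac3{26}+\varepsilon\Big)N\ \le\ \Big(\frac{29}{26}+\varepsilon\Big)\mathrm{OPT}$$
*fragments.*

*Proof.* Let the reduced ground set have $n\le N$ items and an optimal partition into $B$ blocks. Enumerate its blocks of size at most 8 and apply Property 11. Since $1-3k/26<0$ for $k\ge9$, we obtain at least $B-(3/26+\varepsilon)n$ disjoint blocks. With the blocks set aside during the reduction, this makes at least $B^*-(3/26+\varepsilon)N$ blocks. Property 2 gives the stated number of fragments, and $\mathrm{OPT}\ge N$ gives the ratio. □

## 4 Conclusion

Weighting blocks by their size, and analyzing long exchanges level by level, gives the ratio 29/26 + ε for balanced instances with identical bins. The same method gives 15/13 + ε when either restriction is dropped, and 17/13 + ε when both are. The exponent of the running time grows exponentially with 1/ε, so these algorithms are mainly of theoretical interest.

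Three questions seem natural. First, can one always find $\sum_{o\in O}3/(|o|+1)-\varepsilon n$ disjoint sets in polynomial time, for bounded set sizes of at least 3? This size-dependent form of the guarantee of [4, 7] would give 11/10 + ε in Theorem 3. Second, can spare capacity be handled without any loss in the ratio? Third, can comparable ratios be reached by algorithms fast enough to complement the exact methods and heuristics of [6, 9]?
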